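# Sharpest, Not Best: The Long Run of Multi-Agent Neural Architecture Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** MANAS searches for an architecture by running one EXP3 learner per edge on a common validation loss. Its authors argue that importance weighting lets it leave local minima for better solutions. We ask where it goes when left running at a fixed learning rate. For losses bounded away from zero, we prove that it leaves every local minimum, the global one included, and concentrates on every architecture infinitely often. With stationary noisy losses it can nevertheless spend almost all its time on one architecture. Define the *sharpness* of a local minimum as the product of the factors by which single-edge changes increase its loss. If the sharpest minima of the search subspaces agree with one ranking, then the sharpest local minimum is played with frequency tending to one, at every learning rate. This minimum can be nearly the worst architecture: there are losses on which MANAS averages at least $1-\varepsilon$ and random sampling at most $\varepsilon$. The theorem also covers games with individual losses, where it gives an equilibrium selection rule that differs from both risk dominance and payoff dominance.

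## 1 Introduction

Lopes et al. [1] treat neural architecture search as a repeated game among $N$ agents, each choosing one of $K$ operations. In their algorithm MANAS, every agent runs EXP3 [2] on the loss of the sampled network. Their regret bound compares each agent with its own alternatives, so it cannot distinguish one local minimum from another.

For that distinction they offer an informal argument. The loss is divided by the probability of the sampled operation, so a rare sample can overturn a settled estimate. The search should therefore move from good architectures to better, distant ones, where a gradient method would stay put.

We examine this argument. The first half is correct: with positive losses and a fixed learning rate, no architecture holds the agents forever. What matters is then how long each visit lasts. An agent commits to its current operation after it tries an alternative and sees a large loss. Visits are therefore long where the alternatives are bad *relative to* the current architecture, whether or not that architecture is good.

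Our contributions are: (1) a proof that MANAS escapes every local minimum, even under adversarial losses; (2) an exact rule, independent of the learning rate, for the architecture that takes almost all rounds in a class of games we call ranked; (3) examples in which this rule makes MANAS far worse than random sampling, and a proof that the ranking hypothesis cannot simply be dropped.

## 2 Related work

With vanishing learning rates and forced exploration, EXP3 players converge to Nash equilibria in potential games [3]. Giannou et al. [4] show that in this regime *every* strict equilibrium of any finite game attracts with high probability, so the outcome depends on the starting point.

The closest work is by D'Andrea, Gensbittel and Renault [5]. They study exponential weights with constant learning rates and full payoff vectors. There, each strict equilibrium is played forever with positive probability, and they leave the bandit case for future work. We find the opposite behaviour for loss-based EXP3: no equilibrium is absorbing, and one can be selected regardless of the start.

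Classical selection results send a noise parameter to zero. They obtain the risk-dominant equilibrium [6, 7] or the optimiser of a potential [8]. We keep all parameters fixed, and our criterion differs from both.

For a single learner, the heavy tails of EXP3 are well known [9, Chapter 11], and Chung et al. [10] show that the sign of the reward determines whether importance-weighted updates commit to an action. The principle that the stickiest of several traps takes almost all the time comes from infinite ergodic theory [11]. Our task is to compute that stickiness for interacting learners.

## 3 Preliminary: MANAS

Agent $i\in\{1,\dots,N\}$ has between $2$ and $K$ operations and starts from the uniform policy. In round $t$ the agents independently draw $a_t^i\sim\pi_t^i$. Agent $i$ observes a loss $\ell_t^i$ and sets
$$
\pi^i_{t+1}[j]\ \propto\ \pi^i_t[j]\,\exp\!\big(-\eta\,\ell^i_t\,\mathbf 1\{a^i_t=j\}/\pi^i_t[j]\big). \tag{1}
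$$
In MANAS all agents observe the same loss, but our proofs allow the losses to differ. The formula printed in [1] has a plus sign in the exponent; we use the sign that minimises the loss. As in Section 5.2 of [1], there is no forced exploration. The rate $\eta>0$ is fixed, and all losses lie in a compact interval of $(0,\infty)$.

**Stationary losses.** We call the losses *stationary* if, given the past and $a_t=a$, their law depends only on $a$, and each $\ell^i_t$ has a density of bounded variation. We write $L_i(a)$ for its mean.

**Subspaces.** A *subspace* $A$ retains a nonempty set of operations for each agent. We view subspaces and architectures as sets of operations, and write $i(j)$ for the agent that owns $j$. Swapping $j$ into architecture $v$ gives $v^j$. For $v$ in $A$, let
$$
\rho(v,j)=\frac{L_{i(j)}(v^j)}{L_{i(j)}(v)},\qquad S_A(v)=\prod_{j\in A\setminus v}\rho(v,j). \tag{2}
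$$
We call $v$ a *local minimum* of $A$ if every factor exceeds one, that is, if it is a strict Nash equilibrium of $A$. Its *sharpness* is $S_A(v)$.

## 4 The Long Run of MANAS

### 4.1 Escape

Let $\pi_t(a)=\prod_i\pi_t^i[a^i]$. For arbitrary losses, even adaptively chosen ones, almost surely
$$
\limsup_{t\to\infty}\pi_t(a)=1\quad\text{for every architecture }a. \tag{3}
$$
This is Theorem 1 in Appendix D.

### 4.2 Selection

**Ranked games.** A game is *ranked* if its architectures can be ordered so that, in every subspace $A$, the first architecture of $A$ is a local minimum of $A$ and is strictly sharper than its other local minima. For example, a common loss that is additive and has no ties is ranked by its value. In general the order need not follow the loss.

**The selection rule.** Consider a ranked game with stationary losses, and let $a^\star$ be its sharpest local minimum. Our main result, Theorem 2 in Appendix D, is that for every $\eta>0$,
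$$
\frac1T\sum_{t<T}\mathbf 1\{a_t=a^\star\}\ \longrightarrow\ 1\quad\text{in probability}. \tag{4}
$$

**Why a product appears.** This paragraph is intuition only. While $v$ is being played, the gap $y_j=-\log\pi[j]$ of an unused operation falls at speed $\eta L_{i(j)}(v)$. With probability $e^{-y_j}$ the operation is tried, and its gap jumps to about $\eta L_{i(j)}(v^j)e^{y_j}$. One round at gap $y$ thus generates, on average, $\rho(v,j)$ rounds at gaps of order $e^y$.

If the gaps were independent, these factors would multiply to the sharpness. They are not independent: while one operation is shut out by a large gap, the agents roam the entire remaining subspace. The proof therefore proceeds by induction over subspaces.

## 5 Examples

### 5.1 Worse than random sampling

Number each agent's operations $0,\dots,K-1$, fix $q\in(0,1)$, and take the common mean loss
$$
L(a)=q^{\,a^1+\dots+a^N}\quad(a\ne0),\qquad L(0)=q^{\,2K-3/2}. \tag{5}
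$$
Like the Gaussian Squeeze task in [1], it depends only on the sum of the actions.

Order the architectures with $0$ first and the rest by decreasing sum. A subspace that omits $0$ has one local minimum, its coordinatewise maximum. In a subspace that contains $0$, every ratio at $0$ is at least $q^{-(K-1/2)}$. The only other possible local minimum is the coordinatewise maximum, which has equally many ratios, each at most $q^{-(K-1)}$. So the game is ranked.

By (4), the average loss of MANAS tends to $q^{2K-3/2}$. Uniform sampling has mean loss at most $K^{-N}+((1+q)/2)^N$. Taking $q$ close to one and then $N$ large makes the first number at least $1-\varepsilon$ and the second at most $\varepsilon$.

For $K=2$, the selected architecture is worse than every architecture at Hamming distance three or more. This is extremal among ranked common losses. An architecture at distance two that is at least as good would be at least as sharp in the $2\times2$ subspace that the two span.

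### 5.2 Coordination games

Every $2\times2$ game with two strict equilibria of different sharpness is ranked. Consider the losses
$$
\begin{pmatrix}(2,\,2)&(2,\,2.01)\\ (12,\,2)&(1,\,1)\end{pmatrix}.
$$
The lower-right equilibrium is better for both players. It is also risk dominant, since its product of deviation costs is $1$, against $0.1$. Yet its sharpness is $4$, against $6.03$, so EXP3 selects the upper-left equilibrium.

### 5.3 An unranked game

For the common loss
$$
\begin{pmatrix}2&3&100\\3&1&4\end{pmatrix},
$$
every proper subspace is ranked by the loss. The upper-left entry is the sharpest local minimum, but it ceases to be so when the last column is deleted. By Theorem 3 in Appendix D, its frequency does not tend to one.

## 6 Discussion

**On the time scale.** We prove no rate in (4). Our argument gains a constant factor only when $T$ is exponentiated a fixed number of times, so we do not expect the limit to be visible at practical horizons. The result concerns what the update rule favours. It does not contradict the experiments in [1], or the regret bound there, which tunes $\eta$ to the horizon.

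**On the assumptions.** The implementation notes of [1] mention an exploration parameter. Forced exploration bounds the importance weights, and our results do not cover it. We use the density of the noise only in Lemma 3, to make a single learner forget its starting point. The long-run frequencies in unranked games remain open.

## 7 Conclusions

Importance weighting does free MANAS from local minima, but it does not by itself lead to better ones. In ranked games with stationary losses, the algorithm spends almost all its time at the local minimum with the largest product of loss ratios. No fixed learning rate changes this choice.

## Appendix A: Gaps

A *process on $A$* is rule (1) restricted to $A$, started from any fully supported policy, with predictable rates $\eta_t^i\in[\eta,2\eta]$. Conditioning on the past at a stopping time gives another such process. The constants $c,C,U>0$ depend only on $\eta$ and the game, and all estimates are uniform over processes.

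Let $y_j=-\log\pi[j]$ and $Y=\max_{j\in A}y_j$. Suppose agent $i$ plays an operation of probability $p$, and let $u\in[c,U]$ be its rate times its loss. Its gaps become
$$
y_j'=y_j-\delta^i+J_j,\qquad \delta^i=-\log(1-p+pe^{-u/p}),\qquad J_j=ue^{y_j}\mathbf 1\{j\text{ is played}\}.
$$
We have $p(1-e^{-u})\le\delta^i\le u$, the upper bound by Jensen's inequality. Also $\delta^i-u\to0$ as $p\to1$.

An agent is *greedy* in a round if it plays a most probable operation, in which case $\delta^i\ge c$. All agents are greedy with probability at least $K^{-N}$.

**Lemma 1.** *Consider the first $n$ rounds, with arbitrary losses. Let $V(s)$ be the expected number of rounds with $y_j\in[s,s+1]$, and $X(s)$ the expected number with $y_j<s\le y_j'$.*

*(i) For $s\ge C$,*
$$
V(s)\le C+\frac{Cn}{s\log s\log\log s},\qquad X(s)\le \frac Cs+\frac{Cn}{s\log s}.
$$
*In particular, $y_j\in[s,10s]$ in $O(s+n/\log s)$ rounds in expectation.*

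*(ii) If $Y_0\le n^{3/4}$ and $\varepsilon>0$ is fixed, then $Y>n^\varepsilon$ in $o(n)$ rounds in expectation.*

*(iii) There is $x_*\ge\log K$ such that the hitting time $\tau$ of $\{Y\le x_*\}$ satisfies $\mathbb E\sqrt\tau\le C\sqrt{Y_0}$.*

*Proof.* (i) From $[s,s+1]$, a bounded number of greedy rounds takes $y_j$ below $s$. Each stay above $s$ therefore contains $O(1)$ rounds in $[s,s+1]$ in expectation. An upcrossing of $s$ requires playing $j$ while $y_j\ge\log s-C$. Hence
$$
V(s)\le C(1+X(s)),\qquad X(s)\le\sum_{m\ge\log s-C}e^{-m}V(m).
$$
Start from $V\le n$ and apply these two inequalities three times. This gives $V(s)\le C+Cn/s$, then $V(s)\le C+Cn/(s\log s)$, and then the stated bounds.

(ii) With probability $1-o(1)$ no gap upcrosses $n/\sqrt{\log n}$. The sum of $V(s)$ from $n^\varepsilon$ to this value is $o(n)$.

(iii) Start at a large $Y_0=x$ and take $n=\lceil Cx\rceil$. With probability $1-o(1)$, no gap upcrosses $x/4$, no operation with gap at least $x/4$ is played, and each agent's $\delta$'s sum to at least $x$ (by Azuma's inequality). Then $Y_n\le x/4$.

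Moreover, $\mathbb P(Y_n\ge bx)\le C/(b\log x)$ for $b>1$. So $\mathbb E\sqrt{Y_n}\le\frac34\sqrt x$ for $x\ge x_*$. Iterate, and use subadditivity of the square root. ∎

A process is *$T$-admissible* if $Y_0\le\sqrt T$ and all rates are at most $(1+T^{-2})\eta$. Let $\theta$ be an independent time with $\mathbb P(\theta=t)=T^{-1}(1-1/T)^t$ for $t\ge0$. We write $\mu$ for probability and expectation in round $\theta$. For bounded $f_t$ and $\Delta f_t=f_{t+1}-f_t$,
$$
\mu(\Delta f)=(\mathbb Ef_{\theta+1}-f_0)/T. \tag{6}
$$
For admissible processes, Lemma 1(ii) gives $\mu(Y>T^\varepsilon)\to0$. From now on the losses are stationary, except in Theorem 1. Let $\lambda_j$ be the mean loss of agent $i(j)$ when it plays $j$ against the others' current policies.

**Lemma 2.** *(i) Let $E,E'$ be sets of policies and $2\le n\le T$. Suppose that from every start in $E$, the first $n$ rounds contain in expectation at most $\alpha$ visits to $E$ and at least $\beta$ visits to $E'$. Then $\mu(E)\le(4\alpha/\beta)\mu(E')$.*

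*(ii) For $T$-admissible processes, $\mu(\delta^{i(j)})=\eta\,\mu(\lambda_j;\ y_j\le\log\sqrt T)+o(1)$.*

*Proof.* (i) Start a block of $n$ rounds at each visit to $E$ that is not already in a block. Within a block, the weights of $\theta$ vary by a factor of at most four.

(ii) Let $x=\sqrt T$ and $f=\min(y_j,x)$, so that $\mu(\Delta f)\to0$ by (6). The conditional mean of $\Delta f+\delta^{i(j)}$ is bounded. It is $\eta\lambda_j+o(1)$ for $y_j\le\frac12\log x$, and $o(1)$ for $2\log x\le y_j\le x$. By Lemma 1, the other values of $y_j$ have probability $o(1)$. ∎

## Appendix B: Levels

We need a scale on which exponentiation is a unit step. It comes from the subspaces with two architectures.

**Lemma 3.** *Suppose $\rho(v,j)>1$. There is a continuous nondecreasing function $Z=Z_{v,j}$ such that, as $x\to\infty$,*
$$
Z(x^2)/Z(x)\to1,\qquad Z(e^x)/Z(x)\to\rho(v,j).
$$
*Every $T$-admissible process on $\{v,v^j\}$ satisfies $\mu(y_j\le x)=Z(x)/Z(\sqrt T)+o(1)$, uniformly in $x\le\sqrt T$.*

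*Proof.* The loss densities have bounded variation, so scaling a loss by $1+O(T^{-2})$ changes its law by $O(T^{-2})$ in total variation. By coupling, we may take the rate to be exactly $\eta$. The log-odds $D$ of $v$ against $v^j$ then form a Markov chain with kernel $P$ and moves
$$
D\mapsto D+u(1+e^D),\qquad D\mapsto D-u(1+e^{-D}).
$$

*Forgetting the start.* Start in a compact set. After one upward move, $D$ has a density bounded below on an interval whose length is bounded below. Fix the later losses; both moves are then increasing, expanding maps. Boundedly many upward moves carry the interval into $[1,\infty)$ and make it longer than $2U+1$. Downward moves then lower its left end by between $c$ and $2U$ each, until it covers $[0,1]$.

The probabilities along the way are bounded below, and the derivatives are bounded above. So for each compact set there are $n$ and $c'>0$ such that $\sum_{t=1}^nP^t(D,\cdot)\ge c'\,\mathrm{Leb}|_{[0,1]}$ on that set.

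A set with such a minorisation is called petite. A chain that returns almost surely to a petite set from every state is Harris recurrent. It has a $\sigma$-finite invariant measure that is finite on petite sets [12, Chapters 9–10]. This applies here by Lemma 1(iii). The invariant measure $m$ has no atoms, since $P$ has none. Put $Z(x)=m(Y\le x)$.

Using the minorisation at successive returns to $\{Y\le x_*\}$ gives a randomised stopping time at which $D$ is uniform on $[0,1]$. This time is $o(T)$ in probability, uniformly over admissible starts. Thus the law of $D$ under $\mu$ depends on the start only up to $o(1)$ in total variation.

Now start from $m_T=m(\cdot\mid Y\le\sqrt T)$. By invariance, the law at time $\theta$ is at most $m_T$ on $\{Y\le\sqrt T\}$, and it gives this set mass $1-o(1)$. Therefore $\mu$ is within $o(1)$ of $m_T$ for every admissible start. Lemma 1(ii) now yields $Z(x^2)/Z(x)\to1$.

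*Growth.* Write $L$ for the mean loss of the active agent. If $m$ were finite, Lemma 2(ii) for its two operations would give $L(v)=L(v^j)$. So $m$ is infinite, and $Y\to\infty$ in probability. With $\alpha=\mu(D<0)$, it follows that
$$
\mu(\delta)=\eta\big((1-\alpha)L(v)+\alpha L(v^j)\big)+o(1).
$$
Lemma 2(ii) for the better operation bounds this by $\eta L(v)+o(1)$. Hence $\alpha\to0$, and $Y=y_j$ with probability $1-o(1)$. Lemma 2(ii) for $j$ then gives $Z(\log\sqrt T)/Z(\sqrt T)\to1/\rho(v,j)$. ∎

For $x$ above a large constant $x_0$, define the *level* of $x$ by
$$
w(x)=\frac{\sum\log Z_{v,j}(x)}{\sum\log\rho(v,j)},
$$
where both sums run over the pairs with $\rho(v,j)>1$. Put $w(x)=w(x_0)$ for smaller $x$. Then
$$
w(x^2)-w(x)\to0,\qquad w(e^x)-w(x)\to1. \tag{7}
$$
Each $\log Z_{v,j}$ is a nondecreasing Lipschitz function $\zeta_{v,j}$ of the level.

We often measure levels from an origin $b\to\infty$. We then pass to a subsequence on which every $\zeta_{v,j}(b+\cdot)-\zeta_{v,j}(b)$ converges locally uniformly, by the Arzelà–Ascoli theorem. The limits $z_{v,j}$ are nondecreasing and Lipschitz, with
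$$
z_{v,j}(0)=0,\qquad z_{v,j}(r+1)=z_{v,j}(r)+\log\rho(v,j).
$$

**Proposition 1.** *Let $A$ be ranked with first architecture $v$, and let $j\in A\setminus v$. Take any sequence of $T$-admissible processes on $A$ with $T\to\infty$, and measure levels from $w(\sqrt T)$. Under $\mu$, the level of $y_j$ converges in law, with limiting distribution function $e^{z_{v,j}(r)}$ for $r\le0$. In particular, $\pi(v)\to1$ in probability.*

Lemma 3 proves this when $A$ has two architectures. The induction step occupies Appendices C and D.2.

## Appendix C: Factorizing the Time

Let $A$ have more than two architectures. Assume that its proper subspaces are ranked and satisfy Proposition 1. We consider $T$-admissible processes with $Y_0\le x_*$. By Lemma 1(iii), it suffices to prove Proposition 1 for these.

A *type* is an operation $k$ whose agent has at least two operations in $A$. Let $v_k$ be the first architecture of $A\setminus k$. Type $k$ is *ready*, with *size* $x=e^{y_k}$, if $\max(x_0,Y^4)\le x\le\sqrt T$. Define a measure on types and sizes by
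$$
\Phi(k,I)=\mu\big(\lambda_k/L_{i(k)}(v_k);\ k\text{ is ready with size in }I\big). \tag{8}
$$
Its mass on sizes up to $x$ is at most $C\mu(Y\le x)$.

Playing a ready type starts an *episode* in the next round. Put $R=\sqrt{\log x}$. The episode lasts as long as $y_k\ge2x/R$, all other gaps are below $x/R$, and $k$ has not been played again. Membership of a round in an episode is determined by the past. Episodes are disjoint, because $y_k$ is the unique largest gap and the episode began with the last play of $k$.

**Lemma 4.** *The episodes contribute $\sum_k\int\Phi(k,dx)\,\kappa_{k,x}$ to the law of the policy under $\mu$. The measures $\kappa_{k,x}$ have bounded mass and are supported on $\{Y=y_k\in[\sqrt x,Cx]\}$. As $x\to\infty$, their mass tends to one, and they satisfy the conclusion of Proposition 1 for $A\setminus k$, with levels measured from $w(x)$.*

*Proof.* Condition on the past and on the play that starts the episode. The gap $y_k$ becomes $ux+o(x)$. By Azuma's inequality, the episode has length at most $Cx$, apart from an exponentially small tail.

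Another gap upcrosses $x/R$ in the starting round with probability $O(R/x)$, because the agents draw independently. By Lemma 1(i), it does so in the next $Cx$ rounds with probability $O(R/\log x)$. Playing $k$ during the episode is exponentially unlikely. So, with probability $1-o(1)$, the episode ends by the descent of $y_k$. Its expected length is of order $x$, and
$$
\mathbb E\sum_{\text{episode}}\delta^{i(k)}=(1+o(1))\,\eta\lambda_kx. \tag{9}
$$

By Lemma 1(i), the other gaps are at most $x^{1/4}$ in all but $o(x)$ rounds of the episode, in expectation. Start from such a round. For the next $x^{3/4}$ rounds, $\pi[k]\le e^{-x/R}$. Until $k$ is played, the policies conditioned on $A\setminus k$ follow (1), with the rate of agent $i(k)$ divided by $1-\pi[k]$.

Up to an error $o(1)$ in total variation, this is a $\sqrt x$-admissible process on $A\setminus k$. Proposition 1 therefore describes it after an independent geometric delay with parameter $1/\sqrt x$. Delaying all rounds of the episode by this time changes their expected occupation measure by $O(\sqrt x)$ in total variation. By (7), the normalised occupation measure has the asserted limit.

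In particular $v_k$ is played in almost all of the episode, so the mean of $\delta^{i(k)}$ per round tends to $\eta L_{i(k)}(v_k)$. By (9), the expected length is $(1+o(1))x\lambda_k/L_{i(k)}(v_k)$. The episode starts with probability $1/x$, which gives the weight in (8). Discounting within an episode is negligible because $x\le\sqrt T$. ∎

**Lemma 5.** *Let $x\to\infty$ with $x\le\sqrt T$, and suppose that*
$$
\mu(Y\le x_1)=o(\mu(Y\le x))\quad\text{for every fixed }x_1. \tag{10}
$$
*Then the restriction of $\mu$ to $\{Y\le x\}$ differs from the contribution of the episodes of size at most $x$ by $o(\mu(Y\le x))$ in total variation.*

*Proof.* Call $o(\mu(Y\le x))$ negligible. We first show that two sets have negligible mass:
$$
E_1=\{Y\le x,\ \sqrt x\le e^{y_k}\le x^4\},\qquad E_2=\{Y\le x,\ cY\le e^{y_k}\le Y^4\}.
$$
For $E_1$, use Lemma 2(i) with $n=\lfloor x^2\rfloor$ and $E'=\{Y\le x\}$. Lemma 1 gives $\alpha=o(n)$ and $\beta=(1-o(1))n$.

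For the part of $E_2$ with $Y\in[s,2s]$, take $n=\lceil\sqrt s\rceil$ and $E'=\{s/2\le Y\le4s\}$. Again $\alpha/\beta\to0$ as $s\to\infty$. Sum over dyadic $s\le x/4$, using (10) for bounded $s$. The rest of $E_2$ lies in $E_1$.

Now let $\delta^*=Y-\max_j(y_j-\delta^{i(j)})$. This is at least $\min_i\delta^i$, so its conditional mean is at least $c$. In an episode of type $k$ it equals $\delta^{i(k)}$. A jump $J_k$ can affect the maximum only if $e^{y_k}\ge cY$. Thus $f=\min(Y,x)$ satisfies
$$
\Delta f\le\mathbf 1\{Y\le x\}\Big(-\delta^*+\sum_k\min(J_k,2x)\,\mathbf 1\{e^{y_k}\ge cY\}\Big).
$$
By (6), $\mu(\Delta f)\ge-x_*/T\ge-x_*\mu(Y\le x_*)$, and this lower bound is negligible. The conditional mean of $\min(J_k,2x)$ is at most $\min((1+T^{-2})\eta\lambda_k,\,2xe^{-y_k})$. We may therefore discard $E_1$, $E_2$, bounded $Y$, and the terms with $e^{y_k}>x^4$. What remains is
$$
\mu(\delta^*;\ Y\le x)\le\eta\sum_kL_{i(k)}(v_k)\,\Phi(k,[x_0,\sqrt x])+\text{negligible}.
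$$
The episodes of size at most $\sqrt x$ lie in $\{Y\le x\}$. By (9) and (10), their descent already accounts for the right-hand side, up to a negligible amount. Every other round in $\{Y\le x\}$ contributes at least $c$ in conditional mean, so these rounds have negligible mass. Finally, the sizes in $(\sqrt x,x]$ are negligible by the bound on $E_1$. ∎

Substituting the episodes into (8) gives a linear equation for $\Phi$. Define a kernel $M$ on pairs (type, level). From $(k,s)$ it puts mass $\rho(v_k,k)$ at $(k,s+1)$. To each type $j\ne k$ outside $v_k$ it assigns the measure
$$
\frac{L_{i(j)}(v_k)}{L_{i(j)}(v_j)}\ e^{z_{v_k,j}(r)-z_{v_k,j}(s)}\,dz_{v_k,j}(r),\qquad s<r<s+1. \tag{11}
$$

**Lemma 6.** *Let $x\to\infty$ with $x\le\sqrt T$. Restrict $\Phi$ to sizes at most $x$, and replace each size by its level, measured from $w(x)$.*

*(i) Restrict $\Phi$ further to a set of types and to levels in a fixed interval $(-m,0]$, and normalise it to mass one. Every weak limit $\varphi$ satisfies $\varphi\ge\varphi M$ on these types at levels in $(-m,0)$.*

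*(ii) Under (10), the mass of $\Phi/\mu(Y\le x)$ tends to one. Every vague limit $\varphi$ satisfies $\varphi\le\varphi M$, with equality at negative levels.*

*Proof.* Let $\psi\ge0$ be continuous with compact support. By (8), $\Phi(\psi)$ is the $\mu$-integral of a bounded function that vanishes for $Y>x$. We integrate this function against $\kappa_{k,x'}$, where the level of $x'$ tends to $s$. By Lemma 4 and (7):

- The size of $k$ has level $s+1+o(1)$, and its weight tends to $\rho(v_k,k)$.
- The operations of $v_k$ are ready with probability $o(1)$.
- For any other $j$, the level $r$ of $e^{y_j}$ has limiting distribution function $e^{z_{v_k,j}(r)-z_{v_k,j}(s)}/\rho(v_k,j)$ on $r\le s+1$. This law has no atoms, so the condition $e^{y_j}\ge Y^4$ becomes $r>s$. The weight tends to $\rho(v_k,j)L_{i(j)}(v_k)/L_{i(j)}(v_j)$.

If $\psi$ is supported at negative levels, the integral therefore tends to the continuous function $M\psi(k,s)$, locally uniformly in $s$. For general $\psi$, the cut-off at size $x$ makes this an upper bound. Episodes far below the support of $\psi$ contribute nothing.

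Part (i) follows because the chosen episodes are part of $\mu$. Part (ii) follows from Lemma 5. ∎

The *progeny* of a measure $\nu$ is $\sum_{n\ge0}\nu M^n$. For $a<0$, let $\nu_a$ be the part above level $a$ of $(\varphi|_{\le a})M$. It is supported on $(a,a+1]$, and its mass is comparable to $\varphi((a-1,a])$.

On a bounded interval, $M^n\to0$ in norm. Indeed, only boundedly many steps have length one, and the remaining steps are increasing with bounded densities, which gives factorial decay. Iterating therefore yields the following principle, on $(a,0)$ or on $(a,0]$:
$$
\varphi\ge\varphi M\ \Rightarrow\ \varphi\ge\text{progeny of }\nu_a,\qquad
\varphi\le\varphi M\ \Rightarrow\ \varphi\le\text{progeny of }\nu_a. \tag{12}
$$

Sharpness now enters as a growth rate. For a local minimum $v$ of $A$, let $M_v$ be the kernel on the types $A\setminus v$ obtained by replacing every $v_k$ and $v_j$ in the definition of $M$ by $v$. Write
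$$
\rho_j=\rho(v,j),\quad S=S_A(v),\quad z_j=z_{v,j},\quad z=\sum_{j\in A\setminus v}z_j,\quad \Pi(j,dr)=e^{z(r)}dz_j(r).
$$
There are at least two types, so $\rho_j<S$.

**Lemma 7.** *Under $M_v$, the progeny of a unit mass at $(k,s)$ consists of atoms of mass $\rho_k^n$ at $(k,s+n)$, for $n\ge0$, and a measure $e^{-z(s)}h_{k,s}\Pi$. Here $h_{k,s}\le C$ everywhere, and $h_{k,s}\ge c$ at levels above $s+2$. The difference between its values at any two fixed points tends to zero as $s\to-\infty$.*

*Proof.* The first descendants of a type other than $k$ have measure $e^{-z(s)}g\Pi$. By (11), $g(j,r)$ is within constant factors of $(\rho_k/S)^{r-s}$ for $j\ne k$ and $r>s$, and is zero otherwise.

Place independent Poisson marks on the line, with intensity $dz_j$ for type $j$. Define a downward chain $(\xi_n)$ as follows. From $(j,r)$, go to the highest mark of another type in $(r-1,r)$. If there is none, go to $(j,r-1)$.

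Its kernel $Q$ gives the last move probability $\rho_j/S$. It moves to $(j',dr')$, for $j'\ne j$, with probability
$$
\exp\Big(-\sum_{l\ne j}\big(z_l(r)-z_l(r')\big)\Big)\,dz_{j'}(r').
$$
Comparison with (11) shows that $(f\Pi)M_v=(Qf)\Pi$ for all $f\ge0$. Hence
$$
h_{k,s}=\mathbb E\sum_{n\ge0}g(\xi_n).
$$

The chain visits a half-open unit interval at most $1+\log S$ times in expectation, since every visit after the first is at a mark. This gives the upper bound.

With probability $\rho_k^{-2}(1-\rho_k/S)$, there is no mark of type $k$ in $(s,s+2)$ and there is another mark in $(s+1,s+2)$. A chain started above $s+2$ then visits $(s,s+1]$ with a type other than $k$. This gives the lower bound.

Finally, run two chains with the same marks. If two consecutive marks below both starting points have different types, both chains visit the lower one. So they merge after a number of steps with finite mean. Since $g$ is bounded and tends pointwise to zero as $s\to-\infty$, dominated convergence proves the last claim. ∎

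## Appendix D: Theoretical Guarantees

### D.1 Escape

**Theorem 1.** *For every $\eta>0$ and arbitrary losses in a compact interval of $(0,\infty)$, (3) holds almost surely.*

*Proof.* Fix $a$ and $\varepsilon>0$. Starting from $Y\le x_*$, let every agent repeatedly play its most probable operation other than $a^i$. Each round shrinks the odds against $a^i$ by a fixed factor. After a bounded number of rounds, $\pi(a)\ge1-\varepsilon$.

The gaps stay bounded during these rounds, so this event has probability bounded below. By Lemma 1(iii), the process visits $\{Y\le x_*\}$ infinitely often. The conditional Borel–Cantelli lemma finishes the proof. ∎

### D.2 Selection

**Theorem 2.** *In a ranked game with stationary losses, (4) holds for every $\eta>0$ and every fully supported initial policy.*

*Proof.* Since $T^{-1}\sum_{t<T}\mathbb P(a_t\ne a^\star)\le4\mu(a\ne a^\star)$, it suffices to complete the induction for Proposition 1.

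Let $A$ be ranked and as in Appendix C, with first architecture $v$ and $S=S_A(v)$. Let $S_2<S$ be the maximum of $1$ and the sharpnesses of its other local minima. Fix $S_1\in(S_2,S)$.

Call the types outside $v$ *winning* and the other types *losing*. A winning type $k$ has $v_k=v$. So $M$ maps winning types to winning types, and it equals $M_v$ on them.

For $s\le s_T:=w(\sqrt T)$, let $G(s)$ and $W(s)$ be the winning and losing masses of $\Phi$ at levels up to $s$. Put $H(s)=G(s)-G(s-2)$.

*Step 1: the winning mass grows.* We claim that for every large fixed $m$ there is $s_0$ such that
$$
H(s+m)\ge S_1^mH(s)\qquad(s_0\le s\le s_T-m). \tag{13}
$$
Suppose this fails along a sequence with $s\to\infty$. Normalise the winning mass on $(s-2,s+m]$ and apply Lemma 6(i). The limit is a probability measure $\varphi$ on $[-m-2,0]$ with
$$
\varphi((-2,0])\le S_1^m\,\varphi([-m-2,-m]).
$$
By (12) and Lemma 7, we also have $\varphi((-2,0))\ge cS^m\varphi([-m-2,-m])$. For large $m$ these force $\varphi((-2,0])=0$. But unit steps carry any mass at lower levels into $(-2,0)$. So $\varphi=0$, a contradiction.

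Next, if $s_0$ is large, then for every $x_1$ and all large $T$,
$$
H(s_0)\ge c(x_1)\,\mu(Y\le x_1). \tag{14}
$$
To see this, start from $Y\le x_1$. Let a winning type $j$ be played until $y_j$ is sufficiently large, while the other agents are greedy. Then let all agents be greedy. The other gaps fall below a constant and stay there. Meanwhile $y_j$ descends in steps between $c$ and $U$, so at some point $j$ is ready with a size of level in $(s_0-2,s_0]$. This takes bounded time and has probability bounded below. Lemma 2(i) gives (14).

By (13) and (14), $\mu(Y\le x_1)=o(G(s))$ as $s\to\infty$. The mass bound after (8) then shows that (10) always holds, and that $G(s_0)=o(G(s))$. Summing (13) over disjoint intervals now gives
$$
G(s+m)\ge(1-o(1))\,S_1^m\,G(s). \tag{15}
$$

*Step 2: the losing mass vanishes.* Group the losing types into classes according to $v_k$.

If a class contains two types, its architecture is a local minimum after either one is deleted, and hence a local minimum of $A$. By Lemma 7, progeny within this class is $O(S_2^n)$ per unit interval at distance $n$.

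If a class contains one type $k$, progeny within it grows like $\rho(v_k,k)^n$. Either this ratio is at most one, or $v_k$ is a local minimum of $A$. In both cases the ratio is at most $S_2$.

If $M$ leads from $k$ to $j$, then $v_k$ lies in $A\setminus j$, so $v_j$ is no later than $v_k$ in the ranking. A line of descent therefore changes class boundedly often. The losing progeny of a unit mass over $m+1$ levels is thus at most $Cm^CS_2^m$.

Apply Lemma 6(ii) with origin $s+m$, and (12) with $a=-m-1$. Winning types have no losing progeny, so
$$
W(s+m)\le Cm^CS_2^m\,W(s)+o\big(G(s+m)+W(s+m)\big).
$$
Choose $m$ so large that $Cm^CS_2^m\le S_1^m/4$. Together with (15), this gives
$$
\frac{W(s+m)}{G(s+m)}\le\frac12\,\frac{W(s)}{G(s)}+o(1).
$$
By (14), the ratio is bounded on each fixed interval above $s_0$, uniformly in large $T$. Hence $W(s_T)/G(s_T)\to0$.

*Step 3: the limit law.* Apply Lemma 6(ii) with $x=\sqrt T$, and recall that $\mu(Y\le x)\to1$. By (15) and Step 2, no mass escapes to $-\infty$. So every limit $\varphi$ is a probability measure on the winning types.

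By (12), $\varphi$ equals the progeny of $\nu_a$ on $(a,0)$ and is dominated by it at level $0$. The lower bound in Lemma 7 shows that $\nu_a$ has mass $O(S^{a})$ as $a\to-\infty$. The atomic terms in that lemma therefore contribute $O((\max_j\rho_j/S)^{|a|})$, which tends to zero.

The remaining part has a uniformly bounded density with respect to $\Pi$, and the difference between its values at any two points tends to zero. So $\varphi$ is a multiple of $\Pi$ on $(-\infty,0]$. Both have mass one there, hence they are equal.

By Lemmas 4 and 5, for $j\in A\setminus v$ and $r\le0$, the probability that $y_j$ has level at most $r$ tends to
$$
e^{z(r)}+\sum_{k\ne j}\int_r^0e^{z_j(r)-z_j(s)}\,e^{z(s)}\,dz_k(s)
=e^{z(r)}+e^{z_j(r)}\big(1-e^{z(r)-z_j(r)}\big)=e^{z_j(r)}.
$$
This is Proposition 1 for $A$. ∎

### D.3 A necessary condition

**Theorem 3.** *Suppose the losses are stationary, every proper subspace is ranked, and the frequency of an architecture $v$ tends to one in probability. Then $v$ is the sharpest local minimum of every proper subspace that contains it.*

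*Proof.* We may assume that there are more than two architectures, so Appendix C applies. Under $\mu$ we have $\pi(v)\to1$ in probability. Thus $Y\to\infty$, and (10) holds with $x=\sqrt T$. Let $\varphi$ be a limit from Lemma 6(ii). By Lemma 4, it is carried by the types $k$ with $v_k=v$.

For $j\notin v$, Lemma 2(ii) gives $\mu(y_j\le\log\sqrt T)\to1/\rho(v,j)$. This limit differs from one, because the subspace $\{v,v^j\}$ is ranked. So $Y>\log\sqrt T$ with probability bounded below, and Lemma 5 gives $\varphi\ne0$.

By (12), $\varphi$ has mass at levels at most $-2$. Since $\varphi=\varphi M$ at negative levels, this mass gives positive mass to every type $j\notin v$. Hence $v_j=v$ for all such $j$. So $v$ comes first in every maximal proper subspace containing it, and therefore in every smaller one. ∎
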